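# The Memory and Communication Needed to Fuse Local Exploration Spaces in Distributed Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the memory and the communication that agents exploring complementary parts of a Markov decision process need in order to select a good policy, when nothing is assumed about the form of the value function. Each agent observes on average at most $T$ independent local episodes of at most $\ell$ bits. A trajectory consists of at most $K$ such episodes, and every state at which it is handed over starts on average at least $T/m$ episodes of the receiving agent. Coverage ratios and second moments of importance ratios are bounded, and there are at most $2^n$ candidate policies. The budget of $B$ bits limits either the memory of an online network or the communication of an interactive protocol. Let $K\ge2$ be fixed, $T/m$ at most a small constant, and $n\le B\le T/\ln m$. If the rates at which episodes start are known, the minimax regret is $\min\{1,\sqrt{(n/B)(m/T)^{K-1}}\}$, up to powers of $\ell$ and $\ln m$. If they are unknown and $B\ge n\ell^2$, it is $\exp(-\Theta(\sqrt{(T/m)\ln(B/n)}))$, up to constant factors. The upper bounds meet both budgets simultaneously.**

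## I. Introduction

A main motivation for distributed reinforcement learning (RL) is that a network can explore more than any of its members [1]–[3]. Stanković, Beko and Stanković [3] call this *fusion of local exploration spaces*. They combine the gradient Actor-Critic (AC) method of Maei [4] with consensus on the policy parameters. Their algorithm stores only a few low-dimensional vectors, and its features need not represent the true value function. In their first experiment, agents confined to complementary parts of a chain jointly find the optimal policy. Their convergence theorem, however, assumes that every agent can visit every state. This leaves a basic question: *can a small learner fuse exploration spaces in general, and at what cost?*

Existing results do not answer it. Federated Q-learning exploits complementary coverage, but stores and exchanges whole tables [5]. The sample-communication trade-off in [6] concerns tabular agents that can all sample every state. Lower bounds for offline RL with function approximation [7], [8] count samples only.

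In this paper we answer the question for episodic problems with bounded coverage, a finite policy class and a fixed number of handoffs, in the regime where a handoff state may never appear in the data. Use the notation and the range of parameters of the abstract, and let $\varepsilon$ be a sufficiently small regret.

- With known entry rates, the required budget is $(n/\varepsilon^2)(m/T)^{K-1}$, up to powers of $\ell$ and $\ln m$. Each handoff multiplies it by the data shortage $m/T$.
- With unknown entry rates, it is $n\exp(\Theta((m/T)\ln^2(1/\varepsilon)))$, which is exponential in the shortage.

These laws hold for communication when memory is free, and for memory when communication is free. The memory lower bounds apply to every finite-precision online method, including neural critics, traces, consensus and replay buffers. Features may be fixed in advance or learned, but they may not encode prior knowledge of the unknown dynamics.

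Several ingredients have predecessors. Assembling trajectories from stored pieces goes back at least to [9]. Our weights for unknown rates are the Chebyshev weights of Wu and Yang [10]. Related polynomial methods give the unconstrained minimax rate for one-step treatment effects [11], [12]. The closest memory bound concerns uniformity testing [13], where pairwise collisions carry the signal. The closest communication bounds concern two-party correlation estimation [14] and multiparty disjointness under product distributions [15].

To our knowledge, the main new steps are Lemma 4, which controls $K$-fold interactions in a randomly ordered stream with repeated observations, and Lemma 6, a $K$-party data processing inequality with missing coordinates. The first starts from a standard entropy inequality (see [16]) and tracks correlations order by order, in the spirit of [17]. The second combines [14] with the Hellinger technique of [18].

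Section II formulates the problem. Sections III and IV describe the Critic and the Actor. Section V states and proves the main results, and Section VI illustrates them.

## II. Problem Formulation

Consider a finite Markov decision process (MDP) with terminal states, discount factors $\gamma(s)\in[0,1]$, and unknown transition and reward laws. Agent $i$ has an *exploration space* $\mathcal S_i$ of nonterminal states, a *behavior policy* $\pi_b^i$, and *entry rates* $\nu_i(s)\ge0$, $s\in\mathcal S_i$, with $\sum_s\nu_i(s)\le1$.

An *episode* of agent $i$ follows $\pi_b^i$ up to the first state outside $\mathcal S_i$. During the normalized time interval $[0,1]$, episodes starting at $s$ reach agent $i$ as a Poisson process of rate $T\nu_i(s)$. All arrival processes and episodes are independent.

The objective is
$$J(\pi)=\sum_i c^i\sum_s\nu_i(s)V^\pi(s),\tag{1}$$
where $V^\pi$ is the value function of the whole MDP. The weights $c^i\ge0$ sum to one, and $\sum_s\nu_i(s)=1$ whenever $c^i>0$. The network must output a policy $\hat\pi$ from a class $\Pi$ with $|\Pi|\le2^n$, where $n$ is a positive integer. Its *regret* is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$.

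Each nonterminal state $x$ is assigned to an agent $i(x)$ with $x\in\mathcal S_{i(x)}$, and we write $\nu(x)=\nu_{i(x)}(x)$. A *chain* $\tau$ is generated as follows. Draw an agent $i$ from $(c^i)$ and run one of its episodes from a state drawn from $\nu_i$. Whenever an episode ends at a nonterminal state $x$, continue with an episode of agent $i(x)$ from $x$. We call this a *handoff*. Let $p_k(x)$ be the probability that the $k$-th episode starts at $x$.

Fix $K\ge2$ and $C\ge2$. We assume:

(A1) A chain has at most $K$ episodes, and its discounted return $R(\tau)$ lies in $[-1,1]$.

(A2) If $k\ge2$ and $p_k(x)>0$, then $\nu(x)\ge1/m$ and $p_k(x)\le C\nu(x)$.

(A3) Each $\pi\in\Pi$ is absolutely continuous with respect to $\pi_b^i$ on $\mathcal S_i$. The product of the ratios $\pi/\pi_b^i$ along an episode has second moment at most $C$, from any starting state.

(A4) An episode and its agent label have a known encoding in $\ell$ bits, where $\ell\ge\log_2(Km)$.

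If $\rho_\pi(\tau)$ is the product of the importance ratios along a chain, then
$$J(\pi)=E\{\rho_\pi(\tau)R(\tau)\},\qquad E\rho_\pi=1,\qquad E\rho_\pi^2\le C^K.\tag{2}$$

We consider two models. Both allow private coins and a free public random string.

*Memory model.* The entire network has a state $W_t\in\{0,1\}^B$. At each arrival, the new state is an arbitrary randomized function of the old state, the time and the labeled episode. The output is a function of $W_1$.

*Communication model.* Every agent keeps all its data. The agents write at most $B$ bits in total on a common board, in any number of rounds. The output is a function of the transcript $W$.

Algorithms know everything except the transition and reward laws and, in the case of *unknown rates*, the $\nu_i$. The *minimax regret* $\mathcal R$ is the infimum of all $\varepsilon$ such that some algorithm has regret at most $\varepsilon$, with probability at least $15/16$, on every problem satisfying (A1)–(A4).

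The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $K$ and $C$. Information is measured in nats.

## III. Critic

### A. Correction Weights

An agent may have no episode starting at the state where a trajectory is handed to it. The following weights, adapted from [10], compensate for this without using the entry rate.

*Lemma 1:* Let $L\ge1$ be an integer and $0<\lambda_0\le1$. There is a function $a$ on the nonnegative integers with $a(0)=0$, $a(N)=1$ for $N>L$, and $|a|\le12^L$, such that
$$|Ea(N)-1|\le\min\{1,2e^{-\sqrt{\lambda_0L}}\}$$
whenever $N$ is Poisson with mean $\Lambda\ge\lambda_0$.

*Proof:* Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and put
$$P(\Lambda)=\frac{\mathsf T_L(1-2(\Lambda-\lambda_0)/L)}{\mathsf T_L(1+2\lambda_0/L)},\qquad a(N)=1-P^{(N)}(0).$$
Then $a(0)=0$, $a(N)=1$ for $N>L$, and $1-Ea(N)=e^{-\Lambda}P(\Lambda)$.

Write $\Lambda=\lambda_0+sL$. The modulus of the numerator is at most 1 for $s\le1$, and at most $(4s-2)^L\le e^{sL}\le e^\Lambda$ for $s>1$. The denominator is at least 1, and at least $\frac12(1+2\sqrt{\lambda_0/L})^L\ge\frac12e^{\sqrt{\lambda_0L}}$. This proves the bias bound.

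On the complex circle $|\Lambda|=L$, the argument in the numerator has modulus at most 5. The Chebyshev recursion gives $|P|\le11^L$ there. By Cauchy's estimate, $|P^{(N)}(0)|\le N!L^{-N}11^L\le11^L$ for $N\le L$. ■

### B. Relay Algorithm

The Critic, denoted AlgC, divides time into $K$ equal phases and maintains $M$ *tokens*, each of which tries to assemble a chain.

In phase 1, every token draws an agent from $(c^i)$ using public coins. The tokens of an agent take its first episodes, one each, in index order. In phase $k\ge2$, a live token whose last episode ended at a nonterminal state $x$ waits for an episode of agent $i(x)$ from $x$.

*Known rates.* Let $h=\lceil11C+\log_2(Km)\rceil$ and $\lambda_1=T/(Khm)$. State $x$ has $\lfloor hm\nu(x)\rfloor$ bins. An episode from $x$ goes to each bin with probability $1/(hm\nu(x))$ and is otherwise discarded. Bin counts are therefore independent Poisson variables of mean $\lambda_1$. The $r$-th token waiting at $x$ owns the $r$-th bin, if there is one, and takes its first episode. With $N$ the count of that bin, the token's weight is multiplied by $a(N)=\mathbf 1\{N\ge1\}/(1-e^{-\lambda_1})$.

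*Unknown rates.* The tokens waiting at $x$ take the arriving episodes, one each, in index order. With $N$ the total number of episodes from $x$ in the phase, their weights are multiplied by $a(N)$ from Lemma 1, where $\lambda_0=T/(Km)$ and $L\le\ln m$.

Weights start at one. A waiting token that receives no episode dies and has weight zero. For each token and phase, it suffices to record a flag, an episode and, for unknown rates, a count capped at $L+1$. Thus $3K\ell M$ bits bound both the memory and the communication.

## IV. Actor

Let token $j$ have final weight $f_j$ and chain $\tau_j$. Define
$$Z_j(\pi)=f_j\,\rho_\pi(\tau_j)R(\tau_j),\tag{3}$$
with $Z_j=0$ for dead tokens.

The Actor, denoted AlgA, uses the standard median-of-means estimate. It forms $400n$ groups of $\lfloor M/(400n)\rfloor$ tokens, takes $\hat J(\pi)$ to be a median of the group averages, and returns a maximizer of $\hat J$ over $\Pi$. With a fixed rule for ties, all agents return the same policy. We make no claim about the computational cost of this maximization.

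## V. Performance Analysis

### A. Main Results

The positive constants $c_0,c_1,c_2$ below depend only on $K$ and $C$. We work in the range
$$m\ge3,\qquad T\le c_0m,\qquad n\le B\le T/\ln m.\tag{4}$$

*Theorem 1 (known rates):* For the problems satisfying (A1)–(A4), in the range (4), and in both the memory and the communication model,
$$c_1\min\left\{1,\sqrt{\frac{n}{B\ln m}\Big(\frac mT\Big)^{K-1}}\right\}\le\mathcal R\le c_2\sqrt{\frac{n\ell}{B}\Big(\frac{m\ln m}{T}\Big)^{K-1}}.\tag{5}$$

*Theorem 2 (unknown rates):* For the problems satisfying (A1)–(A4), in the range (4) with $B\ge n\ell^2$, and in both models,
$$c_1\exp\left(-10\sqrt{\frac Tm\ln\frac Bn}\right)\le\mathcal R\le c_2\exp\left(-c_1\sqrt{\frac Tm\ln\frac Bn}\right).\tag{6}$$

The regret never exceeds 2. Whenever the upper bounds improve on this, AlgC and AlgA attain them within both budgets simultaneously.

### B. Upper Bounds

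We may assume that $y=B/(n\ell)$ exceeds a large constant, since otherwise both bounds are trivial. The choices of $M$ below then satisfy $400n\le M\le B/(3K\ell)$.

*1) Coupling:* Draw independent chains $\tau_1,\dots,\tau_M$. AlgC assigns episodes without inspecting anything beyond their starting states, and in phase 1 without inspecting even those. It never uses an episode twice. We can therefore realize the data so that the $k$-th episode received by token $j$, if any, is the $k$-th episode of $\tau_j$, with the counts in phases $k\ge2$ independent of the chains.

For a handoff of $\tau_j$ at $x$ in phase $k$, let $V$ be the number of chains of smaller index whose $k$-th episode starts at $x$. Given $\tau_j$, it is binomial with mean at most $MC\nu(x)$.

Attach an *ideal count* $N'$ to this handoff. For known rates, use the count of the token's bin if it owns one. For unknown rates, use the actual count if $V=0$. In every other case, draw an independent Poisson variable with the corresponding mean. Given the chains, all ideal counts are independent.

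Using these counts in (3) gives independent, identically distributed variables $Z'_j(\pi)$. Call token $j$ *corrupted* if $Z_j(\pi)\ne Z'_j(\pi)$ for some $\pi$.

Suppose that at most $3n$ tokens are corrupted on average, that $|EZ'_j(\pi)-J(\pi)|\le b$, and that $EZ'_j(\pi)^2\le v^2$. We claim that, with probability at least $15/16$,
$$\text{regret}\lesssim b+v\sqrt{n/M}.\tag{7}$$

By Chebyshev's inequality, an ideal group average deviates from its mean by more than $4v/\sqrt{\lfloor M/(400n)\rfloor}$ with probability at most $1/16$. By Hoeffding's inequality, the probability that $100n$ groups do so for some $\pi$ is at most $2^ne^{-28n}\le1/32$. By Markov's inequality, more than $96n$ tokens are corrupted with probability at most $1/32$. Outside these events, more than half of the actual group averages are accurate for every $\pi$. This gives (7).

Since $M\le T/(2K)$, shortages in phase 1 corrupt at most $Me^{-T/(8K)}<2$ tokens on average. It remains to bound the expected number corrupted at handoffs by $n$.

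*2) Known Rates:* Take $M=\lfloor B/(3K\ell)\rfloor\le m$. A handoff causes corruption only if $V\ge u:=\lfloor hm\nu(x)\rfloor$. Since $u\ge\max\{h,hm\nu(x)/2\}$,
$$P(V\ge u)\le(e\,EV/u)^u\le(2eC/h)^u\le2^{-h}.$$
The expected number of such handoffs is at most $MK2^{-h}\le1$.

By (2), we may take $b=0$ and $v^2=C^K(1+1/\lambda_1)^{K-1}$. Now (7) gives the upper bound in (5).

*3) Unknown Rates:* Take $M=\lfloor ny^{1/3}\rfloor$ and $L=\lfloor\ln y/(30K)\rfloor$. Put $\Lambda=T\nu(x)/K$ and $\kappa=MCK/T$, so that $EV\le\kappa\Lambda$.

A handoff causes corruption only if $V\ge1$ and $\min(N,N')\le L$, or if $1\le N\le V$. For a Poisson variable of mean $\Lambda$,
$$\Lambda P(N\le L)\le L+1,\qquad \Lambda E\{\mathbf 1\{N\ge1\}/N\}\le2.$$
The probability of corruption at a handoff is thus at most $2\kappa(L+2)$. Since $T\ge ny$, the expected total is $\lesssim ny^{-1/3}L$, which is at most $n$ for large $y$.

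Lemma 1 and (2) give $b\lesssim e^{-\sqrt{\lambda_0L}}$ and $v\lesssim12^{LK}\le y^{1/12}$. Hence
$$v\sqrt{n/M}\lesssim y^{-1/12}\lesssim e^{-\sqrt{\ln y}}.$$
Finally, $\ln y\ge\frac12\ln(B/n)$ and $T\le m$, so (7) gives the upper bound in (6). ■

### C. A Hard Family of Problems

Let $\lambda=2T/m\le1/2$. There are $H=n\lfloor m/(64n)\rfloor\ge m/128$ *threads*, divided into $n$ equal *blocks*. Agent $k=1,\dots,K$ explores stage $k$. Thread $j$ has one state $(1,j)$ at stage 1 and two states $(k,j,z)$, $z=\pm1$, at every later stage.

The only decision is an action $z=\pm1$ at stage 1, which the behavior policy draws uniformly. At stage $k$, a sign $\xi$ with mean $\sigma_{kj}\in[-\frac12,\frac12]$ is drawn. If $k<K$, the process moves to $(k+1,j,z\xi)$ with zero reward. If $k=K$, it terminates with reward $z\xi$. There is no discounting.

Let $c^1=1$ and $\nu_1(1,j)=2/m$. The remaining mass of $\nu_1$ is on an idle state that terminates with zero reward. Set
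$$\nu_k(k,j,z)=1/m\quad(1<k<K),\qquad \nu_K(K,j,z)=(1+u_j^2)/m.$$
The class $\Pi$ consists of the $2^n$ policies that choose one action per block. The problem satisfies all assumptions provided that $2\sum_j(1+u_j^2)\le m$. A policy with mean action $a_b$ on block $b$ has
$$J=\frac{2H}{m}\cdot\frac1n\sum_ba_bv_b,\qquad v_b=\frac nH\sum_{j\in b}\prod_k\sigma_{kj}.\tag{8}$$

Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[-1,1]$. Independently, draw i.i.d. variables $u_j$. Given these, the vectors $(\sigma_{kj})_{k\le K}$ are independent. For $j$ in block $b$, their density on $[-\frac12,\frac12]^K$ is
$$1+\theta_b\,\psi(u_j)\prod_k\operatorname{sgn}\sigma_{kj}.\tag{9}$$

Let $N_{kj}$ count the episodes of agent $k$ on thread $j$. Write
$$\mu=E\psi(u_j),\qquad r(N)=E\{\psi(u_j)\mid N_{Kj}=N\}.$$
We use two priors.

- *Prior I* (known rates): $u_j=0$ and $\psi=\mu\in(0,1/10]$.
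- *Prior II* (unknown rates): the construction has two stages, so we set $K=2$ in it. Each $u_j$ has density $(2/\pi)(1+u^2)^{-2}$, and $\psi$ is given by the next lemma.

*Lemma 2:* Under Prior II, for every $s\ge1$ there is a $\psi$ with $|\psi|\le1/2$ and $\mu\gtrsim e^{-s}$ such that
$$|r(N)|\le\delta/N\quad(N\ge1),\qquad\text{where }\delta\lesssim e^{-s^2/(48\lambda)}.$$

*Proof:* Let $\zeta$ be $s+8$ plus a sum of eight independent uniform variables on $[-1,1]$, so that $\zeta\ge s$. Put
$$w(u)=\tfrac1{32}E\cos(\zeta u)=\tfrac1{32}\cos((s+8)u)\Big(\frac{\sin u}{u}\Big)^8,\qquad\psi(u)=(1+u^2)w(u).$$
Since $(\sin u/u)^2\le2/(1+u^2)$, we have $|w|\le\frac12(1+u^2)^{-4}$. Moreover,
$$\mu=\frac2\pi\int\frac{w(u)}{1+u^2}\,du=\tfrac1{16}Ee^{-\zeta}\ge\tfrac1{16}e^{-s-8}.$$

Let $\Lambda=\lambda(1+u^2)$ and $g_N(\Lambda)=e^{-\Lambda}\Lambda^N/N!$. Then $r(N)=\alpha_N/\beta_N$, where $\alpha_N=E\{\psi g_N(\Lambda)\}$ and $\beta_N=Eg_N(\Lambda)$.

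The density of $\Lambda$ on $(\lambda,\infty)$ is at least $(2/\pi)\lambda^{3/2}\Lambda^{-5/2}$. The Gamma density $g_N$ has mass at most $1/2$ above $4N$ and at most $1-2/e$ below 1. Integrating over $[1,4N]$ gives $\beta_N\gtrsim\lambda^{3/2}N^{-5/2}$.

With $z=1-e^{it}$, Fourier inversion of the Poisson law gives
$$\alpha_N=\frac{2\lambda}{\pi N}\int wg_{N-1}(\Lambda)\,du=\frac{\lambda}{\pi^2N}\int_{-\pi}^{\pi}e^{-i(N-1)t-\lambda z}\int w(u)e^{-\lambda zu^2}du\,dt.$$
For $t\ne0$, the inner integral equals $\frac1{32}\sqrt{\pi/(\lambda z)}\,Ee^{-\zeta^2/(4\lambda z)}$. Since $\operatorname{Re}(1/z)=1/2$ and $|z|^{-1/2}$ is integrable, $|\alpha_N|\lesssim\lambda^{1/2}N^{-1}e^{-s^2/(8\lambda)}$. Therefore
$$|r(N)|\lesssim\lambda^{-1}N^{3/2}e^{-s^2/(8\lambda)}.\tag{10}$$
This suffices for $N\le3$.

For $N\ge4$, we have $(1+u^2)^{-4}g_N(\Lambda)\lesssim\lambda^4N^{-4}$. The bound on $w$ then gives $|\alpha_N|\lesssim\lambda^4N^{-4}$, so $|r(N)|\lesssim\lambda^{5/2}N^{-3/2}$. Multiplying the $5/6$ power of this bound by the $1/6$ power of (10) completes the proof. ■

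Let $\hat a_b\in[-1,1]$ be the mean action of the output on block $b$, and define
$$\Gamma=\frac1n\sum_bE\{\theta_b\hat a_b\}.$$

*Lemma 3:* Suppose an algorithm has regret at most $\varepsilon$ with probability at least $15/16$ on every admissible problem. If $\Gamma\le1/8$ under the relevant prior, then
$$64\varepsilon\ge4^{-K}\mu/8-2\sqrt{n/H}.\tag{11}$$

*Proof:* Since $E(1+u_j^2)\le2$, the problem is inadmissible with probability at most $4H/m\le1/16$. Hence the event $F$ that it is admissible and the algorithm succeeds has probability at least $7/8$.

On $F$, compare the output with the policy $(\operatorname{sgn}\theta_b)_b$ in (8). This gives
$$64\varepsilon\ge4^{-K}\mu X-\frac2n\sum_b|v_b-4^{-K}\mu\theta_b|,\qquad X=\frac1n\sum_b(|\theta_b|-\theta_b\hat a_b).$$
As $0\le X\le2$, we have $E\{X\mathbf 1_F\}\ge\frac12-\frac18-\frac28=\frac18$. Given $\theta$, the variable $v_b$ has mean $4^{-K}\mu\theta_b$ and variance at most $n/H$. Integrating over $F$ proves (11). ■

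It remains to bound $\Gamma$ in the two models. The bounds below hold for each value of the public random string, which we fix.

### D. Memory

*Lemma 4:* In the memory model,
$$n\Gamma^2\lesssim\mu^2\lambda^{K-1}B\ln m\quad\text{(Prior I)},\qquad n\Gamma^2\lesssim\delta^2B\ln^2m\quad\text{(Prior II)}.$$

*Proof:* Let $\eta=(\theta,u,\sigma)$. Let $A$ list the arrival times and labels $(k,j)$ of all episodes, together with the idle arrivals. Apart from an independent uniform sign $z$, which acts as a private coin, the content of an episode is its *mark* $\xi$. Given $(\eta,A)$, the marks are independent.

The score of a mark with label $(k,j)$ is $\omega=\xi/(1+\sigma_{kj}\xi)$. It has mean zero, variance at most $4/3$, and a range of length at most $8/3$. Hoeffding's lemma gives $Ee^{x\omega}\le e^{x^2}$ for real $x$.

Let $N_{kj}(t)$ and $\phi_{kj}(t)$ be the number and the sum of the scores with label $(k,j)$ up to time $t$. For nonempty $U\subseteq[K]=\{1,\dots,K\}$, put $\Phi_{Uj}=\prod_{k\in U}\phi_{kj}$.

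*1) Integration by parts.* The vector $\theta$ is independent of $A$. Given $(\theta,A)$, the threads are independent with densities
$$\varpi_j=1+\theta_br(N_{Kj})\prod_k\operatorname{sgn}\sigma_{kj}.$$
The function $F_b(\sigma)=E\{\hat a_b\mid\sigma,A\}$ is a polynomial in $\sigma$. Differentiating the likelihood of the marks gives
$$\partial_{\sigma_{1j}}\cdots\partial_{\sigma_{Kj}}F_b=E\{\hat a_b\Phi_{[K]j}(1)\mid\sigma,A\}.$$

We use the identities
$$\int_{-1}^1xg(x)\,dx=\int_{-1}^1\frac{1-x^2}2g'(x)\,dx,\qquad\int_{-1/2}^{1/2}\operatorname{sgn}(x)g(x)\,dx=\int_{-1/2}^{1/2}\big(\tfrac12-|x|\big)g'(x)\,dx.$$
Apply the first to $\int F_b\prod_j\varpi_j\,d\sigma$ as a function of $\theta_b$. This produces one term for each $j\in b$. In that term, apply the second identity to each of $\sigma_{1j},\dots,\sigma_{Kj}$. We obtain
$$E\{\theta_b\hat a_b\}=E\{\hat a_bS_b(1)\},\qquad S_b(t)=\sum_{j\in b}e_j\Phi_{[K]j}(t),$$
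where
$$e_j=\frac{1-\theta_b^2}{2\varpi_j}\,r(N_{Kj})\prod_k\big(\tfrac12-|\sigma_{kj}|\big).$$

The coefficient $e_j$ is a function of $(\eta,A)$, and $|e_j|\le|r(N_{Kj})|$ because $\varpi_j\ge1/2$. If $N_{Kj}=0$, then $\Phi_{[K]j}\equiv0$, and we reset $e_j=0$. By Cauchy–Schwarz,
$$n\Gamma^2\le\sum_bE\big(E\{S_b(1)\mid W_1,\eta,A\}\big)^2.\tag{12}$$

*2) One update.* In this step and the next, condition on $(\eta,A)$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Put
$$q_{Uj}(t)=\|E\{\Phi_{Uj}(t)\mid W_t\}\|^2.$$
This depends only on $\eta$ and on $A$ up to time $t$.

Suppose an arrival changes a variable $\Phi$ into $\Phi+\Psi\omega$, where $\Phi$ and $\Psi$ depend only on earlier marks. Let it change the memory from $W$ to $W'$. The new mark is independent of $(\Phi,\Psi,W)$, and $W'$ is a randomized function of $(W,\xi)$. By Jensen's inequality and $E\omega=0$,
$$\begin{aligned}\|E\{\Phi+\Psi\omega\mid W'\}\|^2&\le\|E\{\Phi\mid W\}+\omega E\{\Psi\mid W\}\|^2\\&\le\|E\{\Phi\mid W\}\|^2+\tfrac43\|E\{\Psi\mid W\}\|^2.\end{aligned}\tag{13}$$
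In particular, arrivals that do not change $\Phi$ cannot increase this norm. Applying (13) successively to each $S_b$ and using (12),
$$n\Gamma^2\le\tfrac43E\sum_{(t,k,j)\in A}e_j^2\,q_{[K]\setminus\{k\},j}(t-).\tag{14}$$

*3) First-order correlations.* Let $w$ be a memory value of probability $p>0$ at time $t$, and let $\bar\phi_{kj}=E\{\phi_{kj}(t)\mid W_t=w\}$. Jensen's inequality and the exponential moment bound give, for all real $x_{kj}$,
$$\sum_{k,j}x_{kj}\bar\phi_{kj}\le\ln(1/p)+\sum_{k,j}x_{kj}^2N_{kj}(t).$$
Take $x_{kj}=\bar\phi_{kj}/(2N_{kj}(t))$, with $0/0=0$, and average over $w$. The entropy of $W_t$ is at most $B\ln2$, so
$$\sum_{k,j}q_{\{k\}j}(t)/N_{kj}(t)\le3B.\tag{15}$$

*4) Prior I.* Let $Q_d(t)=E\sum_{|U|=d}\sum_jq_{Uj}(t)$. Since
$$E\max_{k,j}N_{kj}\le\ln\sum_{k,j}Ee^{N_{kj}}\lesssim\ln m,$$
inequality (15) gives $Q_1(t)\lesssim B\ln m$.

For $|U|\ge2$, (13) shows that $q_{Uj}$ can increase only at an arrival $(k,j)$ with $k\in U$, and then by at most $\frac43q_{U\setminus\{k\},j}(t-)$. Given $\eta$, these arrivals have intensity $\lambda$. Hence
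$$Q_d(t)\le\tfrac43K\lambda\int_0^tQ_{d-1}(t')\,dt',\qquad d\ge2.$$
By induction, $Q_{K-1}(t)\lesssim\lambda^{K-2}B\ln m$. The right-hand side of (14) is at most $\frac43\mu^2\lambda\int_0^1Q_{K-1}(t)\,dt$. This proves the first bound.

*5) Prior II.* At an arrival $(t,1,j)$, either $q_{\{2\}j}(t-)=0$ or $e_j^2\le\delta^2/N_{2j}(t-)$. These arrivals have intensity $\lambda$, so by (15) they contribute $\lesssim\delta^2B$ to (14).

At an arrival $(t,2,j)$, we have $e_j^2\le\delta^2/(1+N^+)$, where $N^+$ counts the later arrivals with that label. Given $\eta$, the variable $N^+$ is independent of the past and Poisson with mean $\Lambda_j(1-t)$, where $\Lambda_j=\lambda(1+u_j^2)$. Thus the conditional mean of $1/(1+N^+)$ is at most $\min\{1,1/(\Lambda_j(1-t))\}$. These arrivals contribute at most
$$\tfrac43\delta^2\int_0^1E\sum_j\min\{\Lambda_j,(1-t)^{-1}\}\,q_{\{1\}j}(t)\,dt.$$

As in step 4, $E\sum_jq_{\{1\}j}(t)\lesssim B\ln m$. The integral over $[0,1-1/m]$ is therefore $\lesssim B\ln^2m$. On the remaining interval, use $q_{\{1\}j}\le\frac43N_{1j}$ and $E\{\Lambda_jN_{1j}\}=2\lambda^2$, which bound the integral by 1. ■

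### E. Communication

We first adapt the two-party inequality of Hadar, Liu, Polyanskiy and Shayevitz [14] to bounded density perturbations and several parameters. The structure of the proof is theirs.

*Lemma 5:* Let $\theta_1,\dots,\theta_n$ be independent. Given $\theta$, let the discrete pairs $(X_j,Y_j)$ be independent. Suppose a pair in block $b$ has law $P_X(x)P_Y(y)(1+\theta_bg(x,y))$, with marginals $P_X,P_Y$ and $|\theta_bg|\le\delta\le1/10$. If $W$ is the transcript of a private-coin protocol between the holders of $X$ and $Y$, then
$$\sum_bI(\theta_b;W)\le24\delta^2I(X,Y;W\mid\theta).$$

*Proof:* For fixed $\theta$, we first show that
$$I(X;Y)-I(X;Y\mid W)\le12\delta^2\,[I(X;W\mid Y)+I(Y;W\mid X)].\tag{16}$$

Consider a single pair, and a message $U$ sent by the holder of $X$ after history $V$. Conditioning on $V$ multiplies the joint law by a function of $x$ and a function of $y$. Hence the conditional law of $Y$ given $X=x$ has a density in $[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$ with respect to a probability law independent of $x$.

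Two input laws at total variation distance $\Delta$ therefore give output densities differing by at most $4\delta\Delta/(1-\delta^2)$. The $\chi^2$ divergence of the outputs is at most $20\delta^2\Delta^2$. Using $\mathrm{KL}\le\chi^2$ and Pinsker's inequality,
$$I(U;Y\mid V)\le10\delta^2I(U;X\mid V)=10\delta^2[I(U;Y\mid V)+I(U;X\mid V,Y)].$$
Thus $I(U;Y\mid V)\le12\delta^2I(U;X\mid V,Y)$. The left-hand side equals $I(X;Y\mid V)-I(X;Y\mid V,U)$. Summing over the messages of both parties proves (16) for one pair.

For many pairs, let $V_j=(X_{<j},Y_{>j})$. Given $V_j$, the parties can privately sample $X_{>j}$ and $Y_{<j}$, so $W$ is the transcript of a protocol on pair $j$. The chain rule and independence give
$$I(X;Y\mid W)\ge\sum_jI(X_j;Y_j\mid W,V_j),$$
$$\sum_jI(X_j;W\mid Y_j,V_j)\le\sum_jI(X_j;W\mid X_{<j},Y)=I(X;W\mid Y).\tag{17}$$
Together with the symmetric version of (17) and $I(X;Y)=\sum_jI(X_j;Y_j)$, this proves (16).

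Let $\bar P$ describe the same protocol run on independent inputs with the same marginals. The divergence between the two laws of $(X,Y,W)$ is $I(X;Y)$. Under $\bar P$, the inputs remain independent given $W$. The chain rule therefore gives
$$\mathrm{KL}(P_W\|\bar P_W)\le I(X;Y)-I(X;Y\mid W).\tag{18}$$

Finally, let $X^b,Y^b$ be the inputs in block $b$, and let $V^b=(X^{<b},Y^{>b})$. Blocks remain independent after averaging over their parameters. Given $V^b$, we thus have a protocol on block $b$ whose law $\bar P_W$ does not depend on $\theta_b$. By (16) and (18),
$$I(\theta_b;W)\le I(\theta_b;W\mid V^b)\le12\delta^2[I(X^b;W\mid Y^b,V^b,\theta_b)+I(Y^b;W\mid X^b,V^b,\theta_b)].$$
Conditioning also on the other parameters can only increase these terms. Summing as in (17) gives at most $12\delta^2[I(X;W\mid Y,\theta)+I(Y;W\mid X,\theta)]$, which proves the lemma. ■

*Lemma 6:* In the communication model,
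$$n\Gamma^2\lesssim\mu^2\lambda^{K-1}B\quad\text{(Prior I)},\qquad n\Gamma^2\lesssim\delta^2B\quad\text{(Prior II, with }\delta\le1/10).$$

*Proof:* Pinsker's inequality and $E\theta_b=0$ give $n\Gamma^2\le2\sum_bI(\theta_b;W)$.

Under Prior II, the two agents can generate their data privately from
$$X_j=\operatorname{sgn}\sigma_{1j},\qquad Y_j=(N_{2j},\ \mathbf 1\{N_{2j}\ge1\}\operatorname{sgn}\sigma_{2j}).$$
Lemma 5 applies with $g(x,(N,y))=r(N)xy$ and gives the claim.

Under Prior I, agent $k$ can generate its data privately from the variables $X_{kj}=\mathbf 1\{N_{kj}\ge1\}\operatorname{sgn}\sigma_{kj}$. These are nonzero independently, with probability $p=1-e^{-\lambda}\le\lambda$. Write $X_j=(X_{kj})_{k\le K}$, and call thread $j$ *complete* if all its entries are nonzero.

*1) Reduction to complete threads.* For each thread, independently choose a uniformly random *free* agent. Let $D_j$ reveal this agent and which of the other entries vanish. If none of them vanishes, let it also reveal whether the free entry vanishes. Let $G_j=(D_j,X_j)$ on complete threads and $G_j=D_j$ otherwise.

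Any $K-1$ signs in (9) are independent and uniform. Given $D$, the entries of incomplete threads are therefore independent of each other, of $\theta$ and of the complete threads. They act as private coins. Merge agents $2,\dots,K$ and apply Lemma 5 to the complete threads. Since $D$ is independent of $\theta$,
$$\sum_bI(\theta_b;W)\le\sum_bI(\theta_b;W\mid D)\le24\mu^2I(G;W\mid D,\theta).\tag{19}$$

Now fix $\theta$, and treat the $K$ agents separately again. Independence across threads gives
$$I(G;W\mid D)\le\sum_jI(G_j;W\mid D_j,G_{-j}),\qquad\sum_jI(X_j;W\mid G)\le I(X;W\mid G)\le B.$$
It thus suffices to prove
$$I(G_j;W\mid D_j,G_{-j})\lesssim p^{K-1}I(X_j;W\mid G).\tag{20}$$

*2) One thread.* Fix $G_{-j}$, and let $P_x$ be the law of $W$ given $X_j=x$. The remaining inputs of different agents are independent, so $P_x(w)=\prod_kf_k(x_k,w)$ for some nonnegative functions $f_k$.

Let $d^2(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$, and recall that $d^2\le\mathrm{KL}$. Let $\Sigma$ be the sum of $d^2(P_x,P_0)$ over the $2K$ vectors $x$ with exactly one nonzero entry.

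If $x=x'+x''$ with disjoint supports, then $P_xP_0=P_{x'}P_{x''}$ pointwise. As in [18], it follows that
$$d(P_x,P_0)=d(P_{x'},P_{x''})\le d(P_{x'},P_0)+d(P_{x''},P_0).$$
By induction, $d^2(P_x,P_0)\le K\Sigma$ for every $x$.

Given completeness, every sign vector has probability at least $2^{-K-1}$. The corresponding mixture $\tilde P$ satisfies $P_x\le2^{K+1}\tilde P$, and so
$$\mathrm{KL}(P_x\|\tilde P)\le\chi^2(P_x\|\tilde P)\lesssim d^2(P_x,\tilde P)\lesssim\Sigma.$$
The last step uses convexity and the triangle inequality. Completeness has probability $p^K$, so the left-hand side of (20), conditional on $G_{-j}$, is $\lesssim p^K\Sigma$.

For the right-hand side, consider the event that agent $k$ is free and all other entries vanish. It is a value of $G_j$, with probability $(1-p)^{K-1}/K\gtrsim1$. On this event, $X_j$ equals $0$ with probability $1-p\ge p$, and equals each of two vectors $x^\pm$ with probability $p/2$. With $\hat P$ the resulting law of $W$, the information about $X_j$ is at least
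$$\frac p2\sum_\pm[d^2(P_0,\hat P)+d^2(P_{x^\pm},\hat P)]\ge\frac p4\sum_\pm d^2(P_{x^\pm},P_0).$$
Summing over $k$ gives conditional information $\gtrsim p\Sigma$. Averaging over $G_{-j}$ proves (20), and (19) completes the proof. ■

### F. Lower Bounds

For Theorem 1, use Prior I with
$$\mu=\min\left\{\tfrac1{10},\ c\sqrt{n\lambda^{1-K}/(B\ln m)}\right\}.$$
For a small constant $c$, Lemmas 4 and 6 give $\Gamma\le1/8$ in the respective models. By (4), $n/m\le c_0$ and $n/(B\ln m)\ge n/(c_0m)$. For small $c_0$, the negative term in (11) is therefore at most half of the positive one. Hence $\varepsilon\gtrsim\mu$, which is the lower bound in (5).

For Theorem 2, use Prior II, whose two-stage problems satisfy (A1) for every $K\ge2$. Take
$$s=1+\sqrt{24\lambda\ln(c'B\ln^2m/n)}$$
with a large constant $c'$. Lemma 2 gives $\delta^2\lesssim n/(c'B\ln^2m)$. Thus $\delta\le1/10$, and Lemmas 4 and 6 give $\Gamma\le1/8$.

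Since $\ln^2m\le\ell^2\le B/n$ and $\lambda=2T/m$,
$$\mu\gtrsim e^{-s}\gtrsim\exp\left(-10\sqrt{(T/m)\ln(B/n)}\right).$$
The last expression is at least $\exp(-10\sqrt{\ln(m/n)})$. This exceeds any fixed multiple of $\sqrt{n/m}$ once $m/n\ge1/c_0$ is large enough. Again (11) gives $\varepsilon\gtrsim\mu$, which is the lower bound in (6). ■

## VI. Illustration

In the family of Section V-C, the first agent makes all decisions and the last one sees all rewards. A weighted sum of value functions truncated at the boundaries of the exploration spaces does not depend on the policy. Consensus on the gradient of such a sum therefore cannot solve these problems.

The theorems show how much any other scheme can achieve. The recursions of [3] store a number of variables proportional to the dimensions of the Critic and the Actor. Suppose the network's state occupies $B=m^\beta$ bits, with $0<\beta<1-1/K$. Let $n$ and $\ell$ be $m^{o(1)}$, and let $T=m^\alpha$ with $\beta<\alpha<1$. For known rates, the minimax regret tends to zero if
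$$\alpha>1-\frac{\beta}{K-1},$$
and stays bounded away from zero under the reverse strict inequality. A small learner thus needs almost as many episodes as there are handoff states. Without handoffs, the same estimator has regret $O(\sqrt{n\ell/B})$ for any $B\le T$.

To see the effect of knowing the rates, take $n=1$, $\ell=O(\ln m)$, $T=m/\sqrt{\ln m}$, and a sufficiently small fixed regret. With known rates, a budget polylogarithmic in $m$ suffices. With unknown rates, the required budget is $\exp(\Theta(\sqrt{\ln m}))$.

The lower bound proofs allow any output $\hat a\in[-1,1]^n$. They therefore also hold for Gibbs policies with one parameter per block.

## VII. Conclusion

For episodic problems satisfying (A1)–(A4), in the range (4), we have characterized the memory and the communication needed to fuse local exploration spaces. With known entry rates, each handoff multiplies the budget by $m/T$, up to powers of $\ell$ and $\ln m$. With unknown rates and $B\ge n\ell^2$, the budget is exponential in $m/T$. Relaying episodes between agents attains both laws.

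The dependence on a growing number of handoffs, the range $T>c_0m$, and the savings available from approximately correct features remain open.

## References

[1] S. Valcarcel Macua, J. Chen, S. Zazo, and A. H. Sayed, "Distributed policy evaluation under multiple behavior strategies," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[2] Y. Zhang and M. M. Zavlanos, "Distributed off-policy actor-critic reinforcement learning with policy consensus," *arXiv:1903.09255*, 2019.

[3] M. S. Stanković, M. Beko, and S. S. Stanković, "Convergent distributed actor-critic algorithm based on gradient temporal difference," in *Proc. EUSIPCO*, 2022.

[4] H. R. Maei, "Convergent actor-critic algorithms under off-policy training and function approximation," *arXiv:1802.07842*, 2018.

[5] J. Woo, L. Shi, G. Joshi, and Y. Chi, "Federated offline reinforcement learning: Collaborative single-policy coverage suffices," *arXiv:2402.05876*, 2024.

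[6] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," in *Proc. NeurIPS*, 2024.

[7] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," in *Proc. COLT*, 2022.

[8] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, "Offline reinforcement learning: Role of state aggregation and trajectory data," *arXiv:2403.17091*, 2024.

[9] R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst, "Batch mode reinforcement learning based on the synthesis of artificial trajectories," *Ann. Oper. Res.*, vol. 208, 2013.

[10] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[11] Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, "Causal inference with high-dimensional discrete covariates," *arXiv:2405.00118*, 2024.

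[12] J. Tan and V. Syrgkanis, "CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference," *arXiv:2607.22511*, 2026.

[13] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, "Communication and memory efficient testing of discrete distributions," in *Proc. COLT*, 2019.

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[15] N. Dershowitz, R. Oshman, and T. Roth, "The communication complexity of multiparty set disjointness under product distributions," in *Proc. STOC*, 2021.

[16] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[17] M. Kapralov and D. Krachun, "An optimal space lower bound for approximating MAX-CUT," in *Proc. STOC*, 2019.

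[18] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.
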